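# Exact Sample Complexity of Quadratic Stabilization under Gaussian Data Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data informativity under data perturbation decides whether a data set and a deterministic noise bound certify a stabilizing controller. It does not say how many samples are needed when the noise is random, or whether another method could manage with fewer. We answer both questions for perturbations that are Gaussian, independent from sample to sample, and of known covariance. They may combine system noise and measurement noise. Consider any algorithm that either abstains or returns a feedback gain with a quadratic Lyapunov function, and that returns a wrong pair with probability at most $\delta$. For zero-mean stationary ergodic Gaussian data with nonsingular covariance, we prove that the least number of samples with which it can answer is $(1+o(1))\log(1/\delta)/r^\star$ as $\delta\to0$, at every signal-to-noise ratio. The constant $r^\star$ is the optimal value of a one-parameter family of linear matrix inequalities. An empirical version of these inequalities attains the limit. For independent samples and $0<r^\star\le1$, we also prove finite-sample bounds with the same leading constant.

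## I. INTRODUCTION

Data-driven control seeks controllers whose guarantees rest on measured data. The theory of *data informativity* [1] asks when the data suffice for such a guarantee. For quadratic stabilization, it has produced necessary and sufficient linear matrix inequalities (LMIs) under bounded system noise [2], [3] and under bounded errors in variables (EIV) [4]. Kaminaga and Sasahara [5], [6] united these two models under the name *data perturbation* and removed the a priori assumption of a large signal-to-noise ratio (SNR).

These results describe the systems consistent with the data by a *quadratic matrix inequality* (QMI) and then apply a matrix S-lemma. They are exact relative to a given noise bound. When the noise is random, choosing a bound may already discard information. Exactness of the LMI therefore does not tell us how much data stabilization requires, particularly at low SNR.

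Statistical analyses give partial answers. Under system noise, confidence regions lead to sufficient conditions for stabilization [7], [8]. Lower bounds are known for specially constructed families of systems [9], and the sample complexity of identification is known up to constant factors [10]. Under measurement noise, [11] bounds the identification error. For deterministic noise, [12] compares experiments up to constant factors by the noise level they tolerate. To our knowledge, the exact system-dependent sample complexity of quadratic stabilization has not been determined, even under system noise.

This paper determines it, in the high-confidence limit, for Gaussian data perturbation with known covariance $\Theta$. Suppose the data are zero-mean, stationary, ergodic and Gaussian, with covariance $G\succ0$ and one-step prediction-error covariance $\Lambda$. The best possible decay rate of the error probability is then the supremum of those $r$ for which one controller and one Lyapunov matrix satisfy the strict informativity LMI with all the matrices
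$$N_\tau(r)=(2r+2+\log\tau)\Theta-G-\tau\,\Theta\Lambda^\dagger\Theta,\qquad \tau>0 .$$
The last term has no counterpart in the energy-bound LMI. It expresses that the residual of a wrong system can be predicted from the remaining data, in addition to being too large.

There are two contributions. The first is a lower bound for all algorithms. The general form of such bounds, a supremum over answers of the divergence to the nearest model for which the answer is wrong, comes from pure exploration in bandits [13]–[15]. Here that quantity involves an unknown system and an unknown law of the clean data. We reduce it to a function of one vector and then to LMIs. The second contribution is an LMI design that attains the bound and keeps its error guarantee for arbitrary clean data, including data generated under feedback. In an explicit EIV example, it needs fewer samples than the energy-bound LMI by an unbounded factor.

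Two restrictions apply throughout. As in [5], the task is to return a Lyapunov matrix together with the gain. Also, the perturbations of different data columns must be independent. For one trajectory with noisy state measurements, our design therefore uses every second transition, and the lower bound does not cover methods that exploit the links between transitions.

Sec. II recalls the S-lemma and the deterministic theory. Sec. III formulates the problem, develops the lower bound and the design, and combines them. Sec. IV concludes.

### Notation

We write $M^\dagger$ for the pseudo-inverse, $\|M\|$ for the spectral norm, and $|x|$ for the Euclidean norm. The state and input dimensions are $n,m\ge1$, and $d:=2n+m$. We identify a system $(A,B)$ with $S=[I_n\ A\ B]$. Logarithms are natural, and $\varphi(x):=x-1-\log x\ge0$ for $x>0$. Note that $\varphi(x)=(\sqrt x-1)^2+2\varphi(\sqrt x)\ge(\sqrt x-1)^2$.

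## II. PRELIMINARIES

### A. Strict S-Lemma

**Proposition 1.** Let $M,N$ be real symmetric matrices. Every $\xi\ne0$ with $\xi^\top M\xi\le0$ satisfies $\xi^\top N\xi<0$ if and only if $M-\alpha N\succ0$ for some $\alpha\ge0$.

This standard fact follows from Yuan's lemma [18]: if the maximum of two quadratic forms is nonnegative everywhere, some convex combination of them is positive semidefinite. One applies it to $M-\varepsilon I$ and $-N-\varepsilon I$ for small $\varepsilon>0$.

### B. Data Informativity with Bounded Data Perturbation

A measured transition $(x,u,x_+)$ is stored as the column $z=[x_+^\top\ {-x^\top}\ {-u^\top}]^\top\in\mathbb R^d$, and $\mathbf X:=[z_1\ \cdots\ z_T]$. In the model of [5], the true system $S_s=[I_n\ A_s\ B_s]$ satisfies $S_s(\mathbf X-E\hat\Delta)=0$, where $E$ is known and $\hat\Delta$ is unknown. Put $\Theta:=EE^\top$ and assume $\Theta\neq0$.

We call $(P,K)$ with $P\succ0$ a *certificate* for $S$ if
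$$P-(A+BK)P(A+BK)^\top\succ0. \tag{1}$$
The left-hand side equals $SM(P,K)S^\top$, where
$$M(P,K):=\begin{bmatrix}P&0\\0&-\begin{bmatrix}I_n\\K\end{bmatrix}P\begin{bmatrix}I_n\\K\end{bmatrix}^\top\end{bmatrix}. \tag{2}$$
The data are informative for quadratic stabilization if all consistent systems share a certificate.

**Proposition 2** ([5], specialized to an energy bound). Suppose the data were generated with $\hat\Delta\hat\Delta^\top\preceq\omega TI$, and let $N=\omega\Theta-\mathbf X\mathbf X^\top/T$. The consistent systems are those with $SNS^\top\succeq0$. The data are informative if and only if $M(P,K)-\alpha N\succeq\operatorname{diag}(\beta I_n,0)$ for some $P\succ0$, $K$, $\alpha\ge0$ and $\beta>0$.

We use Proposition 2 only for comparison.

## III. MAIN RESULT

### A. Problem Formulation

**Definition 3.** A random sequence $(z_t)_{t\ge1}$ is an *experiment on $S$* if
$$z_t=z_t^*+\Delta_t,\qquad Sz_t^*=0,$$
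where $\Delta_t\sim\mathcal N(0,\Theta)$ is independent of $(z_t^*,z_1,\dots,z_{t-1})$.

The clean columns $z_t^*$ are otherwise arbitrary. The definition covers:

- one trajectory with system noise and input measurement noise, under any causal feedback;
- separate one-step experiments with noise in every channel;
- every second transition of a trajectory that also has state measurement noise, provided the input does not depend on the current measurement error.

**Definition 4.** A *rule* is a measurable, possibly randomized, map that takes $z_1,\dots,z_T$ and either abstains or answers with a pair $(P,K)$, $P\succ0$. For $\delta\in(0,1)$, it is *$\delta$-reliable* if, for every $S$ and every experiment on $S$, the probability of an answer violating (1) is at most $\delta$. The *sample complexity* $T_\delta$ of a given experiment is the least $T$ for which some $\delta$-reliable rule answers with probability at least $1/2$ on that experiment.

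The rule in the definition of $T_\delta$ may be tailored to the experiment and need not be computationally efficient. We evaluate $T_\delta$ for experiments of the following kind.

**Assumption 5.** The sequence $(z_t)$ is a stationary ergodic experiment on $S_s$, and $G:=\mathbb E z_1z_1^\top$ is finite and positive definite.

Let $\Lambda_\ell$ be the second-moment matrix of the error of the best linear predictor of $z_{\ell+1}$ from $z_1,\dots,z_\ell$, so that $\Lambda_0=G$. These matrices decrease to a limit $\Lambda$, and Definition 3 gives $\Lambda\succeq\Theta$. Put
$$H_\ell:=\Theta\Lambda_\ell^\dagger\Theta,\qquad H:=\Theta\Lambda^\dagger\Theta .$$
Since $\operatorname{im}\Theta\subseteq\operatorname{im}\Lambda_\ell$,
$$\xi^\top H_\ell\xi=\max_\eta\,(2\eta^\top\Theta\xi-\eta^\top\Lambda_\ell\eta), \tag{3}$$
and the same formula relates $H$ to $\Lambda$. Exchanging the suprema over $\ell$ and $\eta$ gives
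$$\Theta G^{-1}\Theta=H_0\preceq H_\ell\uparrow H\preceq\Theta . \tag{4}$$

### B. LMI Characterization of the Information Rate

Call any pair of symmetric matrices $(G,H)$ *admissible* if $G\succ0$ and $H\succeq\Theta G^{-1}\Theta$. For $\Theta\xi\ne0$, define
$$g:=\frac{\xi^\top G\xi}{\xi^\top\Theta\xi},\qquad h:=\frac{\xi^\top H\xi}{\xi^\top\Theta\xi},\qquad f(\xi):=\frac{g-1+\log h}{2}. \tag{5}$$
Set $f(\xi):=\infty$ if $\Theta\xi=0$. The Cauchy–Schwarz inequality gives $gh\ge1$. Hence
$$2f\ge\varphi(g),\qquad 2f=(g-1/h)+\varphi(1/h)\ge\varphi(1/h). \tag{6}$$
In particular, $f$ is a continuous map from the unit sphere to $[0,\infty]$. Define
$$r(M):=\min\{f(\xi):\xi\ne0,\ \xi^\top M\xi\le0\},\qquad r^\star:=\sup_{P\succ0,\,K}r(M(P,K)), \tag{7}$$
with $\min\emptyset=\infty$. For the pair $(G,H)$ of an experiment, we call $r^\star$ its *information rate*. Finally, let
$$N_\tau(r):=(2r+2+\log\tau)\Theta-G-\tau H. \tag{8}$$

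Although the minimization in (7) is nonconvex, it admits a lossless S-lemma.

**Theorem 6.** Let $(G,H)$ be admissible, $M$ symmetric, and $r>0$.

(a) We have $r(M)>r$ if and only if, for every $\tau>0$, there is $\alpha\ge0$ with $M-\alpha N_\tau(r)\succ0$.

(b) Let $k\ge3$ be an integer and $w:=(2r+4\sqrt r)/k$. For $j=0,\dots,k$, put
$$\tau_j:=\exp(jw-2r-2\sqrt r),\qquad N^{(j)}:=N_{\tau_j}\big((1+3/k)r\big).$$
Consider the condition that there exist $\alpha_j\ge0$ with
$$M-\alpha_jN^{(j)}\succ0,\qquad j=0,\dots,k. \tag{9}$$
This condition implies $r(M)>r$, and it is implied by $r(M)>(1+3/k)r$.

*Proof.* If $\xi\neq0$ and $\Theta\xi=0$, then $\xi^\top N_\tau(r)\xi<0$. If $\xi^\top\Theta\xi=1$, direct substitution gives
$$\xi^\top N_\tau(r)\xi=2\big(r-f(\xi)\big)-\varphi(\tau h). \tag{10}$$
The last term vanishes at $\tau=1/h$. Thus $f(\xi)>r$ if and only if $\xi^\top N_\tau(r)\xi<0$ for all $\tau>0$. Proposition 1 now gives (a), and (a) gives the last claim of (b).

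For the first claim of (b), suppose that $\xi^\top\Theta\xi=1$, $\xi^\top M\xi\le0$ and $f(\xi)\le r$. Put $y=\log(1/h)$. By (6), $\varphi(e^y)\le2r$. We have $\varphi(e^y)\ge y^2/2$ for $y\ge0$ and $\varphi(e^y)\ge y^2/(2+|y|)$ for $y\le0$. Therefore
$$-2r-2\sqrt r\le y\le2\sqrt r .$$
Some $j$ then satisfies $-w\le\log(\tau_jh)\le0$, so
$$\varphi(\tau_jh)\le\min\{w^2/2,\,w\}\le 6r/k .$$
The last inequality uses $w\le6\sqrt r/k$ and $k\geq3$ when $r\le1$, and $w\le6r/k$ when $r\ge1$. By (10), $\xi^\top N^{(j)}\xi\ge0$, which contradicts (9). $\square$

For $M=M(P,K)$, the substitution $L=KP$ and a Schur complement turn (9) into
$$\begin{bmatrix}P&0&0&0\\0&0&0&P\\0&0&0&L\\0&P&L^\top&P\end{bmatrix}-\alpha_j\begin{bmatrix}N^{(j)}&0\\0&0\end{bmatrix}\succ0,\qquad \alpha_j\ge0,\quad j=0,\dots,k. \tag{11}$$
These are LMIs in $(P,L,\alpha_0,\dots,\alpha_k)$. Feasibility implies $r^\star>r$, and infeasibility implies $r^\star\le(1+3/k)r$.

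### C. Systems That Are Hardest to Exclude

A pair $(P,K)$ fails for $S$ exactly when the row space of $S$ contains some $\xi^\top\ne0$ with $\xi^\top M(P,K)\xi\le0$. Such a vector specifies only one of the $n$ equations of a system. The next theorem supplies the other $n-1$ equations and the clean data, at a total divergence rate of $f(\xi)$. Its role is analogous to that of the projection in [5], which constructs a perturbation from a QMI.

**Theorem 7.** Let Assumption 5 hold, and let $(z_t)$ be zero-mean and jointly Gaussian with law $\mathbb P$. Let $\xi^\top\Theta\xi=1$ and $c:=\Theta\xi$, and let $v$ consist of the first $n$ entries of $\xi$. Suppose $v^\top S_sc\ne0$. Then
$$S_\xi:=S_s+\frac{S_sc\,(\xi^\top-v^\top S_s)}{v^\top S_sc}$$
is a system with $v^\top S_\xi=\xi^\top$. There is an experiment on $S_\xi$, with law $\mathbb Q$, for which the log-likelihood ratio of the first $T$ columns is
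$$\mathcal L_T:=\log\frac{d\mathbb P}{d\mathbb Q}=\frac12\sum_{t=1}^T\Big[(\xi^\top z_t)^2-\nu_t^2+\log(\xi^\top H_{t-1}\xi)\Big], \tag{12}$$
where the $\nu_t$ are independent standard Gaussian variables under $\mathbb P$. In particular, $\mathcal L_T/T\to f(\xi)$ $\mathbb P$-almost surely.

*Proof.* The first $n$ entries of $\xi^\top-v^\top S_s$ vanish, so $S_\xi$ is a system. The identity $v^\top S_\xi=\xi^\top$ is immediate. The projection $R:=I-c\xi^\top$ satisfies
$$Rc=0,\qquad \xi^\top R=0,\qquad R\Theta R^\top=\Theta-cc^\top .$$
If $S_ss=0$, then $S_sRs=-S_sc\,\xi^\top s$, and substitution gives $S_\xi Rs=0$.

First, we construct the experiment. Fix a version, supported on $\ker S_s$, of the conditional law of $z_t^*$ given $z_1,\dots,z_{t-1}$. Given $z'_1,\dots,z'_{t-1}$, draw $s_t$ from this law evaluated at that history. Draw $\Delta^\circ_t\sim\mathcal N(0,\Theta)$ and $e_t\sim\mathcal N(0,1)$ independently of each other and of everything else, and put
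$$z'_t:=Rs_t+(R\Delta_t^\circ+ce_t).$$
The first term lies in $\ker S_\xi$. The second is $\mathcal N(0,\Theta)$ and is independent of the first term and of the past. Hence $(z'_t)$ is an experiment on $S_\xi$. Let $\mathbb Q$ be its law.

Next, we compare the two laws. Since $z_t=Rz_t+c\,\xi^\top z_t$, we may reveal each column in two steps, $Rz_t$ and then $\xi^\top z_t$. By construction, $Rz_t$ has the same conditional law given the past under $\mathbb P$ and $\mathbb Q$. Given the past and $Rz_t$, the variable $\xi^\top z_t$ is standard Gaussian under $\mathbb Q$. Under $\mathbb P$ it is Gaussian with variance
$$\min_{\zeta}\,(\xi-R^\top\zeta)^\top\Lambda_{t-1}(\xi-R^\top\zeta)=\min_{\eta^\top c=1}\eta^\top\Lambda_{t-1}\eta=\frac1{\xi^\top H_{t-1}\xi},$$
where we used $\operatorname{im}R^\top=c^\perp$ and (3).

Let $\nu_t$ be $\xi^\top z_t$ standardized by this conditional law. Each $\nu_t$ is standard Gaussian and independent of the past. Multiplying the conditional density ratios gives (12). The limit follows from the ergodic theorem and (4). $\square$

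**Remark 8.** The construction preserves the type of the experiment. Independent, identically distributed (i.i.d.) Gaussian columns give i.i.d. Gaussian columns. If the data form a trajectory with exactly measured states, then $c$ vanishes in the block of $-x$, and $R$ leaves that block unchanged. The conditional law can be chosen so that this block always continues the previous column, and then $(z'_t)$ is again a trajectory. The lower bounds below therefore also apply to rules that are reliable only within the corresponding subclass.

Since a rule chooses $(P,K)$ after seeing the data, we need one small family of systems that defeats every choice.

**Lemma 9.** Let Assumption 5 hold. Then $r^\star<\infty$. For every $\varepsilon>0$, there are at most $d^2$ vectors $\xi_j$ that satisfy the conditions on $\xi$ in Theorem 7 and $f(\xi_j)\le r^\star+\varepsilon$, such that the systems $S_{\xi_j}$ have no common certificate.

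*Proof.* Let $\mathcal M$ be the closure of the set of matrices $M(P,K)/\|M(P,K)\|$. It is compact. Every $M\in\mathcal M$ is nonzero and has nonpositive trace, so it has a negative eigenvalue. Thus $\{\xi:\xi^\top M\xi<0\}$ is open and nonempty, and $r(M)<\infty$. This set is also dense in $\{\xi:\xi^\top M\xi\le0\}$: add a small multiple of a negative direction, with the sign that makes the cross term nonpositive. Moreover, $r(M)\le r^\star$ by Lemma 16 in the Appendix.

The polynomial $\xi\mapsto v^\top S_s\Theta\xi$ is not identically zero. Indeed, $S_sz_t=S_s\Delta_t$ gives $S_s\Theta S_s^\top=S_sGS_s^\top\succ0$, so the polynomial is positive at $\xi=S_s^\top v$ for $v\ne0$. By perturbing a minimizer in (7) and rescaling, we obtain for each $M\in\mathcal M$ a vector $\xi$ as in Theorem 7 with
$$\xi^\top M\xi<0,\qquad f(\xi)\le r(M)+\varepsilon .$$

The strict inequality persists in a neighborhood of $M$, so finitely many such vectors $\xi_j$ serve all of $\mathcal M$. In particular, $r^\star\le\max_jf(\xi_j)<\infty$. Since $\xi_j^\top$ lies in the row space of $S_{\xi_j}$, every $(P,K)$ fails for one of these systems.

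In the variables $(P,L)$ with $L=KP$, the certificates of a system form the convex set
$$\begin{bmatrix}P&AP+BL\\(AP+BL)^\top&P\end{bmatrix}\succ0 .$$
By Helly's theorem, at most $n(n+1)/2+mn+1\le d^2$ of our finitely many sets already have empty intersection. $\square$

### D. Reliable Design from Data

Fix integers $\ell\ge0$ and $k\ge3$, and a scalar $\lambda>0$. Stack $z_t,z_{t-1},\dots,z_{t-\ell}$ into a vector $\psi_t$, with $z_s=0$ for $s\le0$. Define
$$W:=\sum_{t=1}^T\psi_t\psi_t^\top,\qquad \hat G:=\frac{\mathbf X\mathbf X^\top}{T},\qquad \hat H:=(T+1)\,\Theta\big[(W+\lambda I)^{-1}\big]_{11}\Theta, \tag{13}$$
where $[\cdot]_{11}$ is the leading $d\times d$ block. If $\hat G\succeq\lambda I$, then
$$[(W+\lambda I)^{-1}]_{11}\succeq(T\hat G+\lambda I)^{-1}\succeq\hat G^{-1}/(T+1),$$
so $(\hat G,\hat H)$ is admissible. We write $\hat g,\hat h,\hat f,\hat r(M)$ for the quantities (5) and (7) of this pair. Put
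$$\kappa:=\Big(1+\sqrt{n/T}+\sqrt{2\log(2/\delta)/T}\Big)^2,$$
$$r_T:=\frac1T\Big[\log\frac{11}\delta+n\log(9\kappa T)+\frac12\log\det\Big(I+\frac W\lambda\Big)\Big]. \tag{14}$$

The *LMI rule* with parameters $(\delta,\ell,\lambda,k)$ checks whether $\hat G\succeq\lambda I$ and whether (11), formed with $(\hat G,\hat H)$ and $r=r_T$, is feasible. If both hold, it returns $(P,LP^{-1})$ from a solution. Otherwise it abstains.

**Theorem 10.** The LMI rule is $\delta$-reliable.

No stationarity, stability or excitation is assumed here. The proof rests on the following bound for one true equation. Testing an equation by regressing its residual on other variables goes back to Anderson and Rubin [16]. We control that regression by the method of mixtures, as in [17].

**Lemma 11.** For every experiment on $S$ and every $\xi\in\operatorname{im}S^\top$ with $\xi^\top\Theta\xi=1$,
$$\mathbb E\Big[\det(I+W/\lambda)^{-1/2}\,e^{T\hat f(\xi)}\Big]\le2 .$$

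*Proof.* Let $c=\Theta\xi$ and $R=I-c\xi^\top$, and let $\bar c$ be $c$ padded with zeros to the length of $\psi_t$. The variable $e_t:=\xi^\top z_t=\xi^\top\Delta_t$ is standard Gaussian. It is independent of $R\Delta_t$ because $R\Theta\xi=0$. Hence it is independent of $(Rz_t,z_1,\dots,z_{t-1})$.

Fix $\eta$ with $\eta^\top\bar c\ne0$. Then $\eta^\top\psi_t=(\eta^\top\bar c)e_t+o_t$, where $o_t$ is a function of $Rz_t$ and the past. Integrating over $e_t$ shows that
$$|\eta^\top\bar c|\exp\big(e_t^2/2-(\eta^\top\psi_t)^2/2\big)$$
has conditional mean one. Taking the product over $t$,
$$\mathbb E\Big[|\eta^\top\bar c|^T\exp\big(T\hat g/2-\eta^\top W\eta/2\big)\Big]=1 .$$

Now average over $\eta\sim\mathcal N(0,\lambda^{-1}I)$. By Tonelli's theorem and Gaussian integration,
$$\mathbb E\Big[\det(I+W/\lambda)^{-1/2}\,e^{T\hat g/2}\Big(\frac{\hat h}{T+1}\Big)^{T/2}\Big]\,m_T=1,$$
where $m_T=2^{T/2}\Gamma(\frac{T+1}2)/\sqrt\pi$ is the $T$th absolute moment of a standard Gaussian. Stirling's bound $\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x}$ gives $m_T\ge\sqrt{2/e}\,((T+1)/e)^{T/2}$. The claim follows since $\sqrt{e/2}\le2$. $\square$

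*Proof of Theorem 10.* Consider an experiment on $S$. If $S\Theta S^\top$ is singular, then $\hat G$ is almost surely singular and the rule abstains. Otherwise, put $\xi(v):=S^\top(S\Theta S^\top)^{-1/2}v$ for unit vectors $v\in\mathbb R^n$. At $\xi(v)$ we have $\hat g=v^\top Uv$ and $\hat h=v^\top Vv$. Here $V\succ0$, and $U$ is the empirical second moment of $T$ independent $\mathcal N(0,I_n)$ vectors. By Lemma 17(a) in the Appendix, $\|U\|\le\kappa$ with probability at least $1-\delta/2$.

Fix a $1/(4\kappa T)$-net of the unit sphere with at most $(1+8\kappa T)^n\le(9\kappa T)^n$ points. By Lemma 11, Markov's inequality and a union bound, with probability at least $1-\delta/2$ all net points satisfy
$$T\hat f(\xi(v))\le\log\frac4\delta+n\log(9\kappa T)+\frac12\log\det(I+W/\lambda)\le Tr_T-1 .$$

Suppose both events occur. Let $v_0$ maximize $\hat f(\xi(v))$ on the sphere, with values $\hat g_0,\hat h_0$. The Lagrange condition is
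$$Uv_0+Vv_0/\hat h_0=(\hat g_0+1)v_0 .$$
Hence $|Vv_0|/\hat h_0\le1+\kappa\le2\kappa$. A net point $v$ within $1/(4\kappa T)$ of $v_0$ therefore satisfies
$$v^\top Uv\ge\hat g_0-\frac1{2T},\qquad v^\top Vv\ge\frac{(v^\top Vv_0)^2}{\hat h_0}\ge\hat h_0\Big(1-\frac1{2T}\Big)^2 .$$
It follows that $T\hat f(\xi(v))\ge T\hat f(\xi(v_0))-1$. Thus $\hat f\le r_T$ on all nonzero vectors of $\operatorname{im}S^\top$.

If the rule answers $(P,K)$, Theorem 6(b) gives $\hat r(M(P,K))>r_T$. Every nonzero $\xi\in\operatorname{im}S^\top$ then satisfies $\xi^\top M(P,K)\xi>0$, which is (1). $\square$

### E. Sample Complexity under Data Perturbation

The *combined rule* runs the LMI rule with parameters
$$\Big(\frac{\delta}{(\ell+1)(\ell+2)},\ \ell,\ \frac1T,\ T+2\Big),\qquad \ell=0,\dots,T,$$
and returns the first answer obtained. It uses only $\Theta$, $\delta$ and the data. By Theorem 10 and a union bound, it is $\delta$-reliable. The main theorem shows that it is asymptotically optimal.

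**Theorem 12.** Let Assumption 5 hold, and let $\delta\to0$.

(a) If $0<a<r^\star$ and $T\ge\log(1/\delta)/a$, the combined rule answers with probability tending to one.

(b) Suppose also that $(z_t)$ is zero-mean and jointly Gaussian. If $a>r^\star$ and $T\le\log(1/\delta)/a$, the probability of an answer tends to zero, uniformly over all $\delta$-reliable rules.

Consequently, for the experiments in (b), with $1/0=\infty$,
$$\lim_{\delta\to0}\frac{T_\delta}{\log(1/\delta)}=\frac1{r^\star}.$$

*Proof.* (a) Choose $M=M(P,K)$ with $r(M)>a$. Let $r^{(\ell)}(M)$ denote (7) for the pair $(G,H_\ell)$. By (4) and Lemma 16, we can fix $\ell$ with $r^{(\ell)}(M)>a$. Consider the run with this $\ell$.

By the ergodic theorem, almost surely $\hat G\to G$ and $W/T\to\Psi:=\mathbb E\psi_{\ell+1}\psi_{\ell+1}^\top$. Hence $\hat G\succeq I/T$ eventually. Also, $\kappa$ stays bounded and the log-determinant in (14) is $O(\log T)$, so $\limsup r_T\le a$.

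For a vector $\xi$, let $\bar c$ be $\Theta\xi$ padded with zeros. Maximizing first over the coefficients of the lagged columns and using (3) gives
$$\sup_\eta\,(2\eta^\top\bar c-\eta^\top\Psi\eta)=\xi^\top H_\ell\xi .$$
This supremum is finite, so it is attained at $\eta=\Psi^\dagger\bar c$, which is linear in $\xi$. For this $\eta$,
$$\xi^\top\hat H\xi\ge2\eta^\top\bar c-\eta^\top\frac{W+\lambda I}{T+1}\eta\ge\xi^\top H_\ell\xi-o(1)|\xi|^2 .$$
Lemma 16 gives $\liminf\hat r(M)\ge r^{(\ell)}(M)>a$. Thus $\hat r(M)>(1+3/k)r_T$ eventually, and (11) is feasible by Theorem 6(b).

(b) For $\varepsilon>0$, take the vectors $\xi_j$ from Lemma 9, and take $\mathbb Q_j$ and $\mathcal L_T^j$ from Theorem 7. Fix a $\delta$-reliable rule. Let $\mathcal A_j$ be the event that it returns a pair that is not a certificate for $S_{\xi_j}$. Every answer belongs to some $\mathcal A_j$, and $\mathbb Q_j(\mathcal A_j)\le\delta$. For any real $b$,
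$$\mathbb P(\mathcal A_j\cap\{\mathcal L^j_T\le b\})\le e^b\,\mathbb Q_j(\mathcal A_j).$$
Therefore
$$\mathbb P(\text{the rule answers})\le\sum_j\mathbb P(\mathcal L_T^j>b)+d^2e^b\delta . \tag{15}$$

Since a rule may ignore samples, it suffices to treat $T=\lfloor\log(1/\delta)/a\rfloor$. Choose $\varepsilon$ with $r^\star+2\varepsilon<a$, and set $b=T(r^\star+2\varepsilon)$. The sum in (15) tends to zero by Theorem 7. The last term is at most $d^2\delta^{1-(r^\star+2\varepsilon)/a}$, which also tends to zero. $\square$

For independent samples, both bounds have explicit versions. Their numerical constants do not depend on the system or on the SNR.

**Theorem 13.** Let the columns of the experiment be i.i.d. $\mathcal N(0,G)$ with $G\succ0$, and suppose $0<r^\star\le1$.

(a) If a $\delta$-reliable rule answers with probability at least $1/2$, then
$$\sqrt{Tr^\star}\ge\sqrt{\log(1/\delta)}-4\sqrt{\log(4d^2)} .$$

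(b) Let $0<\lambda\le\lambda_{\min}(G)/2$. The LMI rule with parameters $(\delta,0,\lambda,T+2)$ answers with probability at least $1-2e^{-d/2}>1/2$ whenever
$$\sqrt{Tr^\star}\ge\sqrt{\log(1/\delta)}+11\sqrt{d\log(8T\|G\|/\lambda)} .$$

*Proof.* (a) Use (15) with $\varepsilon\le1$, and consider one vector $\xi=\xi_j$, so that $f=f(\xi)\le2$. Here $H_\ell=H$ for all $\ell$. The pairs $(\xi^\top z_t,\nu_t)$ in (12) are i.i.d. Gaussian, with variances $g$ and $1$ and covariance $h^{-1/2}$. After diagonalization, each time step contributes to $\mathcal L_T-Tf$ a term $\mu_1(\chi_1^2-1)+\mu_2(\chi_2^2-1)$, with independent standard Gaussians $\chi_1,\chi_2$ and
$$4(\mu_1^2+\mu_2^2)=g^2+1-2/h=(g-1)^2+2(g-1/h).$$
By (6), $|\sqrt g-1|\le\sqrt{2f}\le2$ and $g-1/h\le2f$. Hence $(g-1)^2\le32f$ and $\mu_1^2+\mu_2^2\le9f$.

By Lemma 17(b), with probability at least $1-e^{-x}$,
$$\mathcal L_T\le Tf+6\sqrt{Tfx}+6\sqrt f\,x\le\big(\sqrt{Tf}+3\sqrt x\big)^2 .$$
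Take $x=\log(4d^2)$ and $b=(\sqrt{T(r^\star+\varepsilon)}+3\sqrt x)^2$. Then (15) gives $1/2\le1/4+d^2e^b\delta$, that is, $\log(1/\delta)\le b+x$. Taking square roots and letting $\varepsilon\to0$ proves (a).

(b) Put $D:=d\log(8T\|G\|/\lambda)\ge d\log16>8$. The hypothesis gives $T\ge\log(1/\delta)+121D$, so $\gamma:=7\sqrt{d/T}<1/2$. By Lemma 17(a), with probability at least $1-2e^{-d/2}$,
$$\|G^{-1/2}\hat GG^{-1/2}-I\|\le6\sqrt{d/T}.$$
We work on this event. In particular, $\lambda I\preceq G/2\preceq\hat G\preceq3G/2$.

First, we bound the threshold. We have $9\kappa\le55$ and $n\le d/2$, so (14) yields
$$Tr_T\le\log\frac{11}\delta+\frac d2\log(55T)+\frac d2\log\frac{2T\|G\|}\lambda\le\log\frac{11}{\delta}+D\le T .$$
Since $k=T+2$,
$$(1+3/k)\,Tr_T\le\log(1/\delta)+D+6 . \tag{16}$$

Next, we compare $\hat f$ with $f$. The matrix $\tilde G:=(T\hat G+\lambda I)/(T+1)$ lies between $T\hat G/(T+1)$ and $\hat G$, and $\hat H=\Theta\tilde G^{-1}\Theta$. Hence $Y:=G^{-1/2}\tilde GG^{-1/2}$ satisfies $\|Y-I\|\le\gamma$. For $\xi^\top\Theta\xi=1$, put $p=G^{1/2}\xi$ and $q=G^{-1/2}\Theta\xi$, so that $p^\top q=1$. Expanding the squares and minimizing over $s$ gives
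$$2f=\min_{s>0}\big[|p-sq|^2+2\varphi(s)\big],\qquad 2\hat f\ge\min_{s>0}\big[|Y^{-1/2}(Yp-sq)|^2+2\varphi(s)\big].$$
By the triangle inequality in $\mathbb R^{d+1}$ and $|p|=\sqrt g\le1+\sqrt{2f}$,
$$\sqrt{2(1+\gamma)\hat f}\ge\sqrt{2f}-\gamma|p|\ge(1-\gamma)\sqrt{2f}-\gamma .$$

Every $M=M(P,K)$ has $r(M)\le1$. The last inequality therefore implies $\sqrt{\hat r(M)}\ge\sqrt{r(M)}-2.25\gamma$. If $r(M)$ is close enough to $r^\star$, then
$$\sqrt{T\hat r(M)}>\sqrt{Tr^\star}-16\sqrt d\ge\sqrt{\log(1/\delta)}+1.38\sqrt D .$$
Thus $T\hat r(M)>\log(1/\delta)+1.9D$, which exceeds the bound (16) because $D>8$. By Theorem 6(b), (11) is feasible. $\square$

### F. System Noise, EIV and Low SNR

**Corollary 14.** Let Assumption 5 hold.

(a) If the clean second moment $G-\Theta$ has rank $n+m$, then $r^\star>0$ if and only if $(A_s,B_s)$ is stabilizable. No lower bound on the SNR is needed.

(b) Under system noise, $\Theta=\operatorname{diag}(\Theta_w,0)$, and for $r>0$, we have $r^\star>r$ if and only if
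$$M(P,K)-\alpha\big((1+2r)\Theta-G\big)\succ0$$
for some $P\succ0$, $K$ and $\alpha\ge0$.

(c) Let $\Theta=I$ and let the columns be i.i.d. $\mathcal N(0,I+\theta\Pi)$, where $\Pi$ is the orthogonal projection onto $\ker S_s$ and $\theta>0$ is the SNR. Define the margin $\rho\ge0$ by
$$\rho^2:=\sup_{P\succ0,\,K}\ \min\{|\Pi\xi|^2:|\xi|=1,\ \xi^\top M(P,K)\xi\le0\}.$$
Then
$$r^\star=\frac12\Big[\theta\rho^2+\log\Big(1-\frac{\theta\rho^2}{1+\theta}\Big)\Big].$$

*Proof.* (a) By (6) and $h\le1$, we have $f(\xi)=0$ if and only if $g=1$. This means $\xi\in\ker(G-\Theta)=\operatorname{im}S_s^\top$. Hence $r(M)>0$ if and only if $S_sMS_s^\top\succ0$.

(b) If $v$ is the first block of $\xi$, then $\Theta\xi=\Theta S_s^\top v=GS_s^\top v$. Thus $\Theta G^{-1}\Theta=\Theta$, and (4) gives $H=\Theta$. By (10), $f(\xi)>r$ if and only if $\xi^\top N_1(r)\xi<0$, where $N_1(r)=(1+2r)\Theta-G$. Apply Proposition 1.

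(c) For $|\xi|=1$ and $x=|\Pi\xi|^2$, we have $2f=\theta x+\log(1-\theta x/(1+\theta))$. This function is continuous and nondecreasing on $[0,1]$. $\square$

Part (b) gives the deterministic LMI of [2], [5] an exact statistical meaning. Form the strict version of the LMI in Proposition 2 with $G$ in place of $\mathbf X\mathbf X^\top/T$. If the supremum of its feasible noise levels is $\omega^\star>1$, then $r^\star=(\omega^\star-1)/2$.

Part (c) allows a comparison under EIV. For fixed $\theta$ and $\rho\to0$,
$$\frac1{r^\star}\sim\frac{2(1+\theta)}{\theta^2\rho^2}.$$
Suppose instead that Proposition 2 is used with a level $\omega$ for which the energy bound holds with probability $1-\delta$, and that $\log(1/\delta)/T\to a>0$. Cramér's theorem for one row of the noise requires $\omega>1$ and $\varphi(\omega)\ge2a-o(1)$. Feasibility requires $\xi^\top\hat G\xi\ge\omega$ for all unit $\xi$ with $\xi^\top M(P,K)\xi\le0$, and hence $\omega\le1+\theta\rho^2+o(1)$. This method therefore needs
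$$\frac1a\ge\frac2{\varphi(1+\theta\rho^2)}\sim\frac4{\theta^2\rho^4}.$$
The ratio of the two sample sizes is unbounded as $\rho\to0$. Small margins occur already for $n=m=1$. If $A_s=2$ and $B_s\neq0$, then part (a) and the vector $\xi=(1,2,0)^\top$ show that $0<\rho^2\le B_s^2/5$.

**Remark 15.** An upper bound on the noise covariance would not be enough for Corollary 14(a). Suppose only that the covariance is at most $\bar\Theta$, and that the columns are i.i.d. $\mathcal N(0,G)$ with $G\preceq\bar\Theta$. An unstabilizable system with zero clean data and noise covariance $G$ produces the same law. A rule that is $\delta$-reliable for all these covariances thus answers with probability at most $\delta$, for every $T$.

## IV. CONCLUSION AND FUTURE WORK

For columnwise independent Gaussian perturbation of known covariance, and zero-mean stationary ergodic Gaussian data with nonsingular covariance, we have determined the leading term of the sample complexity of quadratic stabilization as $\delta\to0$. Its constant is the value of a family of informativity LMIs. The empirical version of these LMIs attains it without knowledge of the system, the excitation or the SNR.

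Theorem 6 and the bound on $\hat f$ in the proof of Theorem 10 do not use the form of $M$, so they also give reliable tests for other QMI specifications. The exact sample complexity remains open when the covariance is only partly known, when the links between transitions with noisy states are exploited, and when a stabilizing gain is required without a Lyapunov matrix.

## APPENDIX

The following two lemmas are used in Sec. III.

**Lemma 16.** Let $(G_i,H_i)$ and $(G,H)$ be admissible. Suppose $G_i\to G$, $H_i\succeq H-\varepsilon_iI$ with $\varepsilon_i\to0$, and $M_i\to M$. Let $f_i$ and $r_i$ denote (5) and (7) for $(G_i,H_i)$. Then $\liminf r_i(M_i)\ge r(M)$.

*Proof.* We may assume that the lower limit is finite. Pass to a subsequence attaining it along which unit minimizers $\xi_i$ converge to some $\xi$. Then $\xi^\top M\xi\le0$. By (6), the ratios $\xi_i^\top G_i\xi_i/\xi_i^\top\Theta\xi_i$ are bounded, so $\Theta\xi\ne0$. Formula (5) now gives $\liminf f_i(\xi_i)\ge f(\xi)\ge r(M)$. $\square$

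**Lemma 17.** Let $x>0$.

(a) ([19, Thm. II.13]) Let $Z$ be a $T\times p$ matrix with independent standard Gaussian entries. Then $\|Z\|>\sqrt T+\sqrt p+x$ has probability at most $e^{-x^2/2}$. If $T\ge p$, the same bound holds for $\sigma_{\min}(Z)<\sqrt T-\sqrt p-x$.

(b) ([20, Sec. 2.4 and Example 2.12]) For independent standard Gaussians $\chi_i$ and a real vector $\mu$,
$$\mathbb P\Big(\sum_i\mu_i(\chi_i^2-1)>2|\mu|\sqrt x+2x\max_i|\mu_i|\Big)\le e^{-x}.$$

Part (b) is the Chernoff bound obtained from $\log\mathbb Ee^{s(\chi^2-1)}\le s^2/(1-2|s|)$ for $|s|<1/2$, so the coefficients may have either sign.

## REFERENCES

[1] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[2] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, 2022.

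[3] H. J. van Waarde, M. K. Camlibel, J. Eising, and H. L. Trentelman, "Quadratic matrix inequalities with applications to data-based control," *SIAM J. Control Optim.*, vol. 61, 2023.

[4] A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, "Controller synthesis for input-state data with measurement errors," *IEEE Control Syst. Lett.*, vol. 8, 2024.

[5] T. Kaminaga and H. Sasahara, "Data informativity for quadratic stabilization under data perturbation," arXiv:2410.05702, 2024.

[6] T. Kaminaga and H. Sasahara, "Data informativity under data perturbation," *IEEE Trans. Autom. Control*, early access, 2026, arXiv:2505.01641.

[7] S. Dean, H. Mania, N. Matni, B. Recht, and S. Tu, "On the sample complexity of the linear quadratic regulator," *Found. Comput. Math.*, vol. 20, 2020.

[8] J. Umenberger, M. Ferizbegovic, T. B. Schön, and H. Hjalmarsson, "Robust exploration in linear quadratic reinforcement learning," in *Proc. NeurIPS*, 2019.

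[9] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. COLT*, 2022.

[10] Y. Jedra and A. Proutiere, "Finite-time identification of linear systems: Fundamental limits and optimal algorithms," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[11] Y. Zhang, X. Zhang, J. Liu, and N. Li, "Sample efficient algorithms for linear system identification under noisy observations," arXiv:2504.09057, 2025.

[12] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[13] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

[14] R. Degenne and W. M. Koolen, "Pure exploration with multiple correct answers," in *Proc. NeurIPS*, 2019.

[15] R. Poiani, M. Bernasconi, and A. Celli, "Pure exploration with infinite answers," in *Proc. AISTATS*, 2026, arXiv:2505.22473.

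[16] T. W. Anderson and H. Rubin, "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Ann. Math. Statist.*, vol. 20, 1949.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[18] Y. Yuan, "On a subproblem of trust region algorithms for constrained optimization," *Math. Program.*, vol. 47, 1990.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
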